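# A short convergence proof for bundle methods with proximity control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's proximal bundle method minimizes a convex function $f:\mathbb R^N\to\mathbb R$. Its weights are bounded away from zero, have no prescribed upper bound, and may grow only when a safeguarding test permits. His theorem says that in an infinite run the objective values decrease to $\inf f$, and that the iterates converge to a minimizer if one exists and tend to infinity otherwise. A short, self-contained proof of the full theorem is given. One argument by contradiction replaces the separate treatments of finitely and infinitely many serious steps, and of bounded and unbounded weights.

*Key words:* Convex minimization, proximal bundle methods, proximity control, global convergence.

## 1. Introduction

This paper gives a short proof of global convergence for the bundle method of Kiwiel [7]. The method minimizes a convex function $f:\mathbb R^N\to\mathbb R$ using, at each trial point $y^k$, the value $f(y^k)$ and one subgradient $g^k\in\partial f(y^k)$. These give the affine minorant

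$$\bar f^k(z)=f(y^k)+\langle g^k,z-y^k\rangle .$$

The next trial point minimizes a model built from such minorants plus a proximal term $u^k|z-x^k|^2/2$. The center $x^k$ then moves to that point (a serious step) or stays where it is (a null step).

Kiwiel [7, Theorem 3.6] proved convergence under an adaptive rule for the weights $u^k$, assuming neither that they are bounded above nor that $f$ is bounded below. His proof separates runs with finitely and infinitely many serious steps, and twice separates bounded from unbounded weights. Correa and Lemaréchal [2] later isolated the properties of the model that matter, and textbook proofs were given by Hiriart-Urruty and Lemaréchal [6] and Ruszczyński [10]. These proofs keep the first distinction, and take suitable behavior of the weights as a hypothesis. More recent analyses [4, 5, 8] give rates of convergence when a minimizer exists and the weights are constant or follow other rules.

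We use instead a pattern familiar from trust region methods [1, Section 6.4]. Suppose that the centers are bounded and the optimality measure stays away from zero. Then the safeguard bounds the weights, so the predicted decrease stays away from zero. Hence all steps are eventually null. But null steps contract the predicted decrease, up to a vanishing error, which is a contradiction. The estimates needed for this argument, and for the convergence of the centers, come from one identity and one inequality. They are classical, and our contribution is the shorter route from them to the theorem.

Section 2 sets up the method and Section 3 contains the proof. Section 4 treats some variants, Section 5 compares the proof with earlier ones and credits its ingredients, and Section 6 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, superscripts are iteration indices, and $X=\operatorname{Argmin} f$. From convex analysis we need only first-order optimality conditions and the fact that, on every bounded set, $f$ is Lipschitz continuous and has bounded subgradients.

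## 2. Derivation of the method

Iteration $k$ starts with a center $x^k$, a weight $u^k>0$ and a convex model $\hat f^k:\mathbb R^N\to\mathbb R$ such that

$$\bar f^k\le \hat f^k\le f. \tag{2.1}$$

It computes

$$y^{k+1}=\operatorname{argmin}\{\hat f^k(z)+u^k|z-x^k|^2/2:\ z\in\mathbb R^N\}. \tag{2.2}$$

Put $d^k=y^{k+1}-x^k$ and $p^k=-u^kd^k$. Optimality in (2.2) means that $p^k\in\partial\hat f^k(y^{k+1})$, so the *aggregate linearization* satisfies

$$\tilde f^k(z):=\hat f^k(y^{k+1})+\langle p^k,z-y^{k+1}\rangle\le\hat f^k(z)\le f(z). \tag{2.3}$$

With $\alpha^k=f(x^k)-\tilde f^k(x^k)\ge0$ we have

$$f(x^k)-\tilde f^k(z)=\alpha^k+\langle p^k,x^k-z\rangle\quad\text{for all }z. \tag{2.4}$$

Taking $z=y^{k+1}$ gives a formula for the *predicted decrease*:

$$\delta^k:=f(x^k)-\hat f^k(y^{k+1})=\alpha^k+u^k|d^k|^2=\alpha^k+|p^k|^2/u^k. \tag{2.5}$$

The *optimality measure* is $\sigma^k=|p^k|+\alpha^k$. By (2.3) and (2.4),

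$$f(x^k)-f(z)\le\sigma^k(1+|x^k-z|)\quad\text{for all }z. \tag{2.6}$$

**Algorithm 2.1**

*Step 0 (Initialization).* Choose $x^1=y^1$, $m\in(0,1)$ and $u^1\ge u_{\min}>0$. Put $\hat f^1=\bar f^1$, $\varepsilon^1=+\infty$ and $k=1$.

*Step 1 (Trial point).* Solve (2.2). Stop if $\delta^k=0$. Go to Step 2 if

$$f(x^k)-f(y^{k+1})\ge m\delta^k, \tag{2.7}$$

and to Step 3 otherwise.

*Step 2 (Serious step).* Put $x^{k+1}=y^{k+1}$ and $\varepsilon^{k+1}=\max\{\varepsilon^k,2\delta^k\}$. Choose $u^{k+1}\in[u_{\min},u^k]$ and go to Step 4.

*Step 3 (Null step).* Put $x^{k+1}=x^k$ and $\varepsilon^{k+1}=\min\{\varepsilon^k,\sigma^k\}$. Choose $u^{k+1}\in[u^k,10u^k]$, where $u^{k+1}>u^k$ is allowed only if

$$f(x^k)-\bar f^{k+1}(x^k)>\varepsilon^{k+1}. \tag{2.8}$$

*Step 4 (New model).* Choose a convex $\hat f^{k+1}$ with $\bar f^{k+1}\le\hat f^{k+1}\le f$ and

$$\hat f^{k+1}\ge\tilde f^k\quad\text{if step }k\text{ was null}. \tag{2.9}$$

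Replace $k$ by $k+1$ and return to Step 1.

Every run of Kiwiel's Algorithm 2.1 with zero stopping tolerance, which is the setting of his theorem, is a run of this algorithm. In his notation $m=m_{\mathrm L}$, $\delta^k=-v^k$, $\alpha^k=\tilde\alpha_p^k$ and $\varepsilon^k=\varepsilon_v^k$. His test [7, (2.17)] implies (2.8), and $u^1\ge u_{\min}$ can be arranged by lowering $u_{\min}$.

It remains to check his models. They are $\hat f^k=\max_{j\in J^k}\bar f^j$ with $k\in J^k$, so (2.1) holds. The multipliers $\lambda_j\ge0$ of (2.2) sum to one, satisfy $p^k=\sum_j\lambda_jg^j$, and vanish unless $\bar f^j(y^{k+1})=\hat f^k(y^{k+1})$. Thus $\tilde f^k=\sum_j\lambda_j\bar f^j$, since these affine functions have the same gradient and the same value at $y^{k+1}$. His set $J^{k+1}$ contains every $j$ with $\lambda_j>0$, and (2.9) follows.

## 3. Convergence

If the algorithm stops, then $\sigma^k=0$ by (2.5) and $x^k\in X$ by (2.6). From now on the run is infinite. Note that $\{f(x^k)\}$ is nonincreasing and $u^k\ge u_{\min}$.

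Let $w^k=\delta^k-u^k|d^k|^2/2=\alpha^k+u^k|d^k|^2/2$, so that

$$u^k|d^k|^2\le\delta^k\le2w^k\le2\delta^k. \tag{3.1}$$

Completing the square in (2.4) gives the identity

$$f(x^k)-\tilde f^k(z)=w^k+\frac{u^k}{2}\left(|z-x^k|^2-|z-y^{k+1}|^2\right)\quad\text{for all }z. \tag{3.2}$$

If step $k$ is null, take $z=y^{k+2}$. The left side is then at least $\delta^{k+1}$ by (2.9). Also $z-x^k=d^{k+1}$ and $u^{k+1}\ge u^k$, so subtracting $u^{k+1}|d^{k+1}|^2/2$ yields

$$w^{k+1}\le w^k-\frac{u_{\min}}2|y^{k+2}-y^{k+1}|^2\quad\text{if step }k\text{ is null}. \tag{3.3}$$

Finally, $\hat f^k(y^{k+1})\ge\bar f^k(y^{k+1})$ gives

$$\delta^k\le f(x^k)-f(y^k)+|g^k|\,|y^{k+1}-y^k|\quad\text{for all }k. \tag{3.4}$$

**Lemma 3.1.** *If $\{x^k\}$ is bounded, then $\inf_k\sigma^k=0$.*

**Proof.** (i) If $k=1$ or step $k-1$ was serious, then $y^k=x^k$, and (3.1) and (3.4) give $u^k|d^k|^2\le\delta^k\le|g^k||d^k|$. Hence $w^k\le\delta^k\le|g^k|^2/u_{\min}$, where $g^k\in\partial f(x^k)$. For every other $k$ we have $w^k\le w^{k-1}$ by (3.3). So $\{w^k\}$ is bounded, and by (3.1) there is a constant $B$ with

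$$u^k|d^k|^2\le\delta^k\le B\quad\text{for all }k.$$

In particular, all $x^k$ and $y^k$ lie in one ball. Let $L$ bound the Lipschitz constant of $f$ and the norms of its subgradients on that ball.

(ii) Suppose that $\sigma^k\ge c>0$ for all $k$. Then $\varepsilon^k\ge c$ for all $k$, by induction. Whenever $u^{k+1}>u^k$, test (2.8) gives

$$c<f(x^k)-f(y^{k+1})+\langle g^{k+1},d^k\rangle\le2L|d^k|\le2L\sqrt{B/u^k},$$

so that $u^{k+1}\le10u^k\le40L^2B/c^2$. The weights therefore have an upper bound $U$. By (2.5), $c\le\sigma^k\le\sqrt{U\delta^k}+\delta^k$, and hence $\inf_k\delta^k>0$.

(iii) Each serious step lowers the bounded sequence $\{f(x^k)\}$ by at least $m\inf_k\delta^k>0$, so all steps are eventually null. Since $w^k\ge0$, (3.3) then shows that $|y^{k+2}-y^{k+1}|\to0$. For large $k$, (3.4) at index $k+1$ and the failure of (2.7) at index $k$ give

$$\delta^{k+1}\le m\delta^k+L|y^{k+2}-y^{k+1}|.$$

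Thus $\limsup\delta^k\le m\limsup\delta^k$. This is impossible, because $m<1$ and $0<\limsup\delta^k\le B$. □

The lemma leads directly to Kiwiel's theorem.

**Theorem 3.2.** *Let $f:\mathbb R^N\to\mathbb R$ be convex. In every infinite run of Algorithm 2.1, either $x^k\to\bar x\in X$, or $X=\emptyset$ and $|x^k|\to+\infty$. In either event $f(x^k)\downarrow\inf f$.*

**Proof.** Let $T=\{z: f(z)\le f(x^k)\text{ for all }k\}$. This set contains $X$. It also contains every cluster point of $\{x^k\}$, since $f$ is continuous and $\{f(x^k)\}$ is nonincreasing. So if $T=\emptyset$, then $X=\emptyset$ and $|x^k|\to+\infty$. Moreover, each $z$ then has $f(z)>f(x^k)$ for some $k$, whence $f(x^k)\downarrow\inf f$.

Suppose that $T\ne\emptyset$, and put $\kappa=2/(mu_{\min})$. For $z\in T$ the left side of (3.2) is nonnegative by (2.3). At a serious step, (3.2), (3.1) and (2.7) therefore give

$$|z-x^{k+1}|^2-|z-x^k|^2\le2w^k/u^k\le\kappa\,[f(x^k)-f(x^{k+1})].$$

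Null steps do not move the center, so

$$V^k(z)=|z-x^k|^2+\kappa\,[f(x^k)-f(z)]$$

is nonincreasing in $k$ for every $z\in T$. Since $V^k(z)\ge|z-x^k|^2$, the sequence $\{x^k\}$ is bounded and has a cluster point $\bar x\in T$. The monotone sequence $\{V^k(\bar x)\}$ has $0$ as a cluster point, so it tends to $0$, and $x^k\to\bar x$.

For any $z\in\mathbb R^N$ and any $k$, (2.6) now gives

$$f(\bar x)-f(z)\le f(x^k)-f(z)\le\sigma^k\Big(1+\sup_j|x^j-z|\Big).$$

By Lemma 3.1, $f(\bar x)\le f(z)$. Hence $\bar x\in X$ and $f(x^k)\downarrow f(\bar x)=\inf f$. □

## 4. Modifications and extensions

Subgradient aggregation needs no separate analysis. The model $\hat f^{k+1}=\max\{\tilde f^k,\bar f^{k+1}\}$, with or without further linearizations, is admissible at Step 4, so Theorem 3.2 covers it.

To minimize $f$ over a nonempty closed convex set $S$, choose $x^1\in S$ and restrict (2.2) to $S$. Optimality then gives (2.3), and hence (2.6), for $z\in S$. Conditions (2.1) and (2.9) are needed only on $S$, which contains all centers, trial points and their cluster points. With $z$ and $T$ restricted to $S$, the same proof gives Theorem 3.2 with $X=\operatorname{Argmin}_Sf$ and with $\inf_Sf$ in place of $\inf f$.

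If $\inf f>-\infty$, the stopping test $\delta^k\le\varepsilon_s$ is eventually met for every $\varepsilon_s>0$. Otherwise $\inf_k\delta^k>0$, so there are finitely many serious steps and $\{x^k\}$ is bounded. Parts (i) and (iii) of the proof of Lemma 3.1 then give a contradiction.

Test (2.8) cannot be deleted from Algorithm 2.1. Take $f(z)=|z_1|+z_2$ on $\mathbb R^2$, with subgradient $(1,1)$ when $z_1=0$. At a center $(0,b)$ with weight $u$ and model $z_1+z_2$, the trial point $(-1/u,\,b-1/u)$ gives a null step. Adding its linearization makes the model exact. If the weight is now raised to $10u$, a serious step to $(0,\,b-1/(10u))$ follows. Keep this weight, retain only the newest linearization, and repeat. The centers converge, although $f$ has no minimizer.

## 5. Relations with other proofs

The closest proof is Kiwiel's, and several of our estimates are his. Inequality (3.3) corresponds to [7, (3.6)]. The bounds on $w^k$ and on the linearization error in Lemma 3.1 correspond to [7, Lemma 3.2]. The set $T$ and the distance estimate come from [7, Lemma 3.1]. For constant weights, a bound of the kind supplied by $V^k$ appears in [10, (7.64)].

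The model conditions (2.1) and (2.9) follow Correa and Lemaréchal [2]. Formula (3.2) is the usual three-point identity, which Liao and Zheng [8, Lemma 2], among others, apply to null steps. Playing the newest linearization against the failed descent test goes back at least to Mifflin [9]. Part (ii) of Lemma 3.1 adapts the trust region argument that the radius cannot vanish while the gradients stay away from zero [1, Section 6.4].

Three parts of the earlier arguments are no longer needed.

1. *The analysis of unbounded weights.* In [7] this case is treated in Lemma 3.3 and again in Lemma 3.4. Under the hypothesis $\inf_k\sigma^k>0$ it cannot occur.

2. *A separate optimality proof for infinitely many serious steps.* The proofs in [2, 6, 7, 10] establish optimality once for such runs and once for runs that end in null steps. Here it is established once, with no indexing of serious steps and no series over them.

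3. *The analysis of the model error $f(y^{k+1})-\hat f^k(y^{k+1})$.* Kiwiel shows that this error vanishes by using the limits of the weights and of the subproblem values, or a Lipschitz bound for the models [7, Lemma 3.4 and Remark 3.5]. Du and Ruszczyński [5, Lemma 2] control it through an auxiliary problem with two cuts. We use only (3.4), which both bounds $\delta^k$ after a serious step and contracts it after a null step.

The last two savings remain when the weights are constant. For Kiwiel's rule, the general results of [2, 3, 6] do not offer a shortcut, because their hypotheses on the weights would still have to be verified, in addition to their own proofs. On the other hand, [3] covers inexact oracles and [4, 5, 8] give rates, neither of which is attempted here. Nor do we reprove the supplementary Lemma 3.7 and Theorem 3.8 of [7].

## 6. Conclusions

Kiwiel's convergence theorem follows from identity (3.2), inequality (3.4) and one lemma, with no added assumption on the function or the weights. The same proof covers every descent parameter $m\in(0,1)$ and all convex models satisfying (2.1) and (2.9).
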